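# Linear regression with random projections: a short proof of the excess risk bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Maillard and Munos bounded the excess risk of truncated least squares on $P$ random Gaussian features, for an arbitrary distribution of the $n$ inputs. Their proof combines the Johnson–Lindenstrauss lemma, chaining, and a uniform deviation theorem based on covering numbers. We give a short, self-contained proof that needs none of these tools. Its main step compares the true and empirical norms through one Gaussian integral over $\mathbb C^{P+1}$, whose mean is bounded with the Cauchy–Binet formula. We recover all three statements of their theorem, with the stated constants. The proof also removes every factor $\log n$, both from the bounds and from the conditions on $P$.

## 1. Problem setting

The data are $n$ independent, identically distributed pairs $(X_i,Y_i)\in\mathcal X\times\mathbb R$, with

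$$X_i\sim\mathcal P\qquad\text{and}\qquad Y_i=f^*(X_i)+\eta_i .$$

The target satisfies $\|f^*\|_\infty\le L$. The noise $\eta_i$ is centred, independent of $X_i$, and satisfies $\|\eta_i\|_{\psi_2}\le C$, that is, $\mathbb E e^{\eta_i^2/C^2}\le2$. Here $L,C>0$, and nothing is assumed about $\mathcal P$. We write $\|\cdot\|_\mu$ for the norm of $L_2(\mu)$, $\|\cdot\|_n$ when $\mu$ is the empirical measure of the inputs, and $\|\cdot\|$ for Euclidean and $\ell_2$ norms.

The target has an expansion $f^*(x)=\langle\alpha,\phi(x)\rangle$ with $\alpha\in\ell_2$. The initial features $\phi=(\phi_k)_{k\ge1}$ are measurable, and $\sup_x\|\phi(x)\|<\infty$. The method of Maillard and Munos (2009, 2012) runs least squares on $P$ random combinations of these features and truncates the result. Our subject is their main excess risk bound, Theorem 7 in the manuscript version of *Linear regression with random projections*, whose numbering we follow.

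Later analyses simplify parts of this result. Kabán (2014) replaces the Johnson–Lindenstrauss lemma by a second moment computation, and Thanei et al. (2017) and Slawski (2018) sharpen the resulting bounds. These works treat a fixed design, where no passage from $\|\cdot\|_n$ to $\|\cdot\|_{\mathcal P}$ is needed. For a random design, Mourtada et al. (2021) analyse truncated least squares by a leave-one-out argument. Together with Kabán's computation, their result already gives a rate without $\log n$ in expectation. It does not give a high-probability bound over the data, and they show that their inequality, which has leading constant one, has no such analogue for this estimator.

For that bound, the established route is Theorem 11.2 of Györfi et al. (2002). It rests on a ghost sample, symmetrisation and a covering argument, and it must be supplemented by an entropy estimate for the truncated class. Proposition 6 below replaces all of this. To our knowledge it is new. We keep the three-term decomposition of Maillard and Munos, and credit the other borrowed ideas where they are used.

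## 2. Preliminary facts on Gaussian integrals

If $z$ is a standard Gaussian vector in $\mathbb R^k$, then

$$\mathbb E e^{\langle a,z\rangle}=e^{\|a\|^2/2},\qquad \mathbb E e^{\lambda\|z\|^2}=(1-2\lambda)^{-k/2}\ \ (\lambda<\tfrac12),\qquad \mathbb E\|z\|^{-2}=\frac1{k-2}\ \ (k\ge3).\tag{1}$$

If $M$ is a real symmetric positive definite $d\times d$ matrix, integrating the real and imaginary parts separately gives

$$\int_{\mathbb C^d}e^{-w^*Mw}\,dw=\frac{\pi^d}{\det M}.\tag{2}$$

Finally, by the inequalities of Jensen and Markov, a variable $Z\ge0$ with $\mathbb Ee^Z\le2^b$ satisfies

$$\mathbb EZ\le b\log2\qquad\text{and}\qquad\mathbb P\big(Z>b\log2+\log(1/\delta)\big)\le\delta.\tag{3}$$

## 3. Regression with random subspaces

This section defines the estimator, states the risk bounds, and derives them from three propositions. The propositions are proved in Appendices A and B.

### 3.1 Random features and regression algorithm

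**Random subspace.** Let $A=(A_{p,k})_{p\le P,\,k\ge1}$ have independent $\mathcal N(0,1/P)$ entries, independent of the data. Put

$$\psi_p(x)=\sum_{k\ge1}A_{p,k}\phi_k(x),\qquad g_\beta=\sum_{p=1}^P\beta_p\psi_p,\qquad\mathcal G_P=\{g_\beta:\beta\in\mathbb R^P\}.$$

For each $x$, the series has independent centred terms with summable variances, so it converges almost surely and in $L_2$. We set it to zero where it diverges, which makes it jointly measurable in $(A,x)$. The vector $A\alpha\in\mathbb R^P$ is defined in the same way.

**Estimator.** Let $\Psi=(\psi_p(X_i))_{i\le n,\,p\le P}$ and $\hat\beta=\Psi^\dagger Y$. The fitted values are $\Psi\hat\beta=\Pi Y$, where $\Pi$ is the orthogonal projection onto the range of $\Psi$. With $T_L(t)=\max(-L,\min(t,L))$, the excess risk is

$$R=\|f^*-T_L(g_{\hat\beta})\|_{\mathcal P}^2 .$$

### 3.2 Excess risk bounds

For a probability measure $\mu$, let $\kappa_\mu=\|\alpha\|^2\int\|\phi\|^2d\mu$. The bounds involve

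$$\kappa_{\mathcal P}=\|\alpha\|^2\,\mathbb E\|\phi(X)\|^2,\qquad\kappa_n=\frac{\|\alpha\|^2}n\sum_{i=1}^n\|\phi(X_i)\|^2,\qquad B=\frac{9C^2P+80L^2(P+1)}n .$$

**Theorem 1** *Let $\delta\in(0,1)$.*

*(a) If $P\ge10\log(12/\delta)$, then with probability at least $1-\delta$ over $A$ and the data,*

$$R\le\frac{8\log(12/\delta)}P\,\kappa_n+B+\frac{(24C^2+96L^2)\log(3/\delta)}n .$$

*(b) If $P\ge10\log(4/\delta)$, then with probability at least $1-\delta$ over $A$,*

$$\mathbb E[R\mid A]\le\frac{8\log(4/\delta)}P\,\kappa_{\mathcal P}+B .$$

*(c) If $P\ge3$, then*

$$\mathbb ER\le\frac{3}{P-2}\,\kappa_{\mathcal P}+B .$$

The original statement contains a universal constant $c>0$, taken from the inequality $\mathbb P(|\sum_ia_iZ_i|\ge tC)\le2e^{-ct^2/\|a\|^2}$ for independent centred variables with $\|Z_i\|_{\psi_2}\le C$. Any such constant satisfies $c\le1$. Indeed, a single random sign, with $C=(\log2)^{-1/2}$ and $t=1/C$, gives $1\le2^{1-c}$.

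**Corollary 2 (Theorem 7 of Maillard and Munos)** *Let $c\in(0,1]$ and $\delta\in(0,1)$.*

*(a) If $P\ge15\log(24n/\delta)$, then with probability at least $1-\delta$,*

$$R\le\frac{64\log(12n/\delta)}P\kappa_n+\frac{16C^2}{cn}\big(253P+145\log(18/\delta)\big)+\frac{(24L)^2}n\big(2P\log n+4\log(9/\delta)\big).$$

*(b) If $P\ge15\log(8n/\delta)$, then with probability at least $1-\delta$ over $A$,*

$$\mathbb E[R\mid A]\le\frac{8\log(4n/\delta)}P\kappa_{\mathcal P}+\frac{2C^2}{cn}(253P+258)+\frac{(24L)^2}n(2P\log n+6).$$

*(c) If $P\ge12\log(4n)$, then*

$$\mathbb ER\le\frac{12(\log(4n)+1)}P\kappa_{\mathcal P}+\frac{2C^2}{cn}(253P+258)+\frac{(24L)^2}n(2P\log n+6).$$

**Proof** For $n=1$, each right-hand side exceeds $4L^2\ge R$. For $n\ge2$, each condition on $P$ implies the corresponding one in Theorem 1. The bounds then compare term by term, using $c\le1$, $80(P+1)\le24^2\cdot2P\log2$, and $3/(P-2)\le12/P$. ∎

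To prove Theorem 1, we introduce one object for each source of error. The approximant is

$$g_0=\frac{\|\alpha\|^2}{\|A\alpha\|^2}\,g_{A\alpha}\in\mathcal G_P\qquad(g_0=0\text{ if }\alpha=0).$$

For a real or complex function $h$ and $X\sim\mathcal P$, let

$$F(h)=1-\mathbb E_Xe^{-|h(X)|^2}\in[0,1),$$

which is a bounded substitute for $\|h\|_{\mathcal P}^2$. With $d=P+1$ and $\mathcal H$ the real span of $f^*,\psi_1,\dots,\psi_P$, set

$$U=\frac{\|\Pi\eta\|^2}{8C^2},\qquad V=\sup_{h\in\mathcal H}\Big[\frac{n-d}8F(h)-\frac n4\|h\|_n^2\Big].$$

Both variables are nonnegative.

**Lemma 3** *We have*

$$R\le3\|f^*-g_0\|_n^2+\frac{24C^2}n\,U+\frac{12L^2}n\,(d+8V).$$

**Proof** Let $h=(f^*-g_{\hat\beta})/(\sqrt8L)\in\mathcal H$. Since $|f^*|\le L$, and $1-e^{-t}\ge\frac t{1+t}\ge\frac23\min(t,\frac12)$ for $t\ge0$, we have pointwise

$$|f^*-T_L(g_{\hat\beta})|^2\le\min(8L^2h^2,4L^2)\le12L^2(1-e^{-h^2}).$$

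Thus $R\le12L^2F(h)$. As $F\le1$, the definition of $V$ gives $F(h)\le2\|h\|_n^2+(d+8V)/n$. By Pythagoras' theorem,

$$8L^2\|h\|_n^2=\min_{g\in\mathcal G_P}\|f^*-g\|_n^2+\frac{\|\Pi\eta\|^2}n\le\|f^*-g_0\|_n^2+\frac{8C^2}nU .$$

Combining these three inequalities proves the lemma. ∎

#### 3.2.1 Approximation term

Maillard and Munos approximate $f^*$ by $g_{A\alpha}$. The rescaling in $g_0$ makes the error a centred Gaussian once $A\alpha$ is given. This is the rank-one case of a conditioning argument used by Halko et al. (2011) for low-rank approximation.

**Proposition 4** *Let $\mu$ be a fixed probability measure on $\mathcal X$. If $P\ge3$, then $\mathbb E\|f^*-g_0\|_\mu^2\le\kappa_\mu/(P-2)$. If $P\ge10\log(4/\delta)$, then with probability at least $1-\delta$,*

$$\|f^*-g_0\|_\mu^2\le\frac{8\log(4/\delta)}{3P}\,\kappa_\mu .$$

#### 3.2.2 Noise term

The variable $U$ is a quadratic form in the noise. We linearise it with an auxiliary Gaussian vector, as in Hsu et al. (2012).

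**Proposition 5** *We have $\mathbb E[e^U\mid A,X_1,\dots,X_n]\le2^{P/2}$.*

#### 3.2.3 Estimation term

The next inequality is the main step. It requires neither boundedness nor integrability of the functions.

**Proposition 6** *Let $\mathcal H$ be the span of $d$ fixed real measurable functions on $\mathcal X$. Then*

$$\mathbb E\sup_{h\in\mathcal H}\exp\Big(\frac{n-d}8F(h)-\frac n4\|h\|_n^2\Big)\le2^d .$$

*In particular, $\mathbb E[e^V\mid A]\le2^{P+1}$.*

The proof bounds the supremum by a Gaussian integral whose precision matrix is the sample Gram matrix. It then bounds the mean of this integral by comparing two sample sizes.

Each half has precedents. Gaussian smoothing is central to the PAC-Bayesian analyses of Audibert and Catoni (2011), Oliveira (2016) and Mourtada (2022), which impose moment or small-ball conditions on the design. Expected Gram determinants are computed by van der Vaart (1965) and underlie volume sampling (Dereziński et al., 2022). Summing over subsets of at most $d$ sample points is in the spirit of Clarkson and Shor (1989) and Campi and Garatti (2008).

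#### 3.2.4 Proof of Theorem 1

Let $u_0=\frac P2\log2$ and $v_0=d\log2$. Since $12\log2<9$ and $12(1+8\log2)<80$,

$$\frac{24C^2}nu_0+\frac{12L^2}n(d+8v_0)\le B .$$

For (a), condition on the inputs, which are independent of $A$, and apply Proposition 4 to their empirical measure. Apply also (3) to Propositions 5 and 6. Each of the inequalities

$$3\|f^*-g_0\|_n^2\le\frac{8\log(12/\delta)}P\kappa_n,\qquad U\le u_0+\log\frac3\delta,\qquad V\le v_0+\log\frac3\delta$$

then fails with probability at most $\delta/3$. When all three hold, Lemma 3 gives (a).

For (b) and (c), note that $g_0$ does not depend on the data. Taking expectations given $A$ in Lemma 3 and using (3), we get

$$\mathbb E[R\mid A]\le3\|f^*-g_0\|_{\mathcal P}^2+B .$$

Both claims follow from Proposition 4 with $\mu=\mathcal P$. ∎

## 4. Application to Brownian sheets and scrambled wavelets

For fixed $L$ and $C$, the choice $P=\lceil\sqrt n\rceil+2$ in Theorem 1(c) gives $\mathbb ER=O\big((1+\kappa_{\mathcal P})/\sqrt n\big)$. In both examples of Maillard and Munos, with $\mathcal X=[0,1]^q$, this rate is uniform in $\mathcal P$.

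**Brownian sheets.** Here $\phi_k(x)=\int_{[0,x]}e_k$ for an orthonormal basis $(e_k)$ of $L_2([0,1]^q)$. Parseval's identity gives $\|\phi(x)\|^2=x_1\cdots x_q\le1$. Hence $\kappa_{\mathcal P}\le\|\alpha\|^2$, the squared Cameron–Martin norm of $f^*$.

**Scrambled wavelets.** Here the initial features are bounded, compactly supported orthonormal wavelets, multiplied by $2^{-j\gamma}$ at scale $j$, with $\gamma>q/2$. Scale $j$ contributes $O(2^{-j(2\gamma-q)})$ to $\|\phi(x)\|^2$, so $\kappa_{\mathcal P}=O(\|\alpha\|^2)$. For sufficiently regular wavelets, $\|\alpha\|$ is the wavelet form of the Sobolev norm of order $\gamma$.

## Appendix A. Approximation error: proof of Proposition 4

If $\kappa_\mu=0$, then $f^*=g_0=0$ $\mu$-almost everywhere. Otherwise, since $f^*-g_0$ is homogeneous of degree one in $\alpha$ and in $\phi$, we may assume $\|\alpha\|=1$ and $\int\|\phi\|^2d\mu=1$.

The vector $\xi=\sqrt PA\alpha$ is standard Gaussian in $\mathbb R^P$. Put $r_p(x)=\sqrt P\psi_p(x)-\xi_pf^*(x)$. For fixed $x$, the pairs $(\xi_p,r_p(x))$ are independent centred Gaussian vectors, with

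$$\operatorname{Cov}(\xi_p,r_p(x))=\langle\alpha,\phi(x)\rangle-f^*(x)=0,\qquad\operatorname{Var}r_p(x)=\|\phi(x)\|^2-f^*(x)^2 .$$

So $(r_p(x))_p$ is independent of $\xi$. By the definition of $g_0$,

$$g_0-f^*=\frac W{\|\xi\|},\qquad\text{where }W=\sum_{p=1}^P\frac{\xi_p}{\|\xi\|}\,r_p .$$

Given $\xi$, the variable $W(x)$ is centred Gaussian with variance at most $\|\phi(x)\|^2$. Hence $\mathbb E\|f^*-g_0\|_\mu^2\le\mathbb E\|\xi\|^{-2}=1/(P-2)$.

For the tail, take $\lambda=15/32$ and note that $W$ vanishes wherever $\phi$ does. Jensen's inequality for the probability measure $d\nu=\|\phi\|^2d\mu$, followed by (1), gives

$$\mathbb E\big[e^{\lambda\|W\|_\mu^2}\mid\xi\big]\le\int\mathbb E\big[e^{\lambda W(x)^2/\|\phi(x)\|^2}\mid\xi\big]\,d\nu(x)\le(1-2\lambda)^{-1/2}=4 .$$

By Markov's inequality given $\xi$, and (1) again,

$$\mathbb P\big(\|f^*-g_0\|_\mu^2>t\big)\le4\,\mathbb Ee^{-\lambda t\|\xi\|^2}=4(1+2\lambda t)^{-P/2}.$$

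Choose $t=8\ell/(3P)$ with $\ell=\log(4/\delta)\le P/10$. Then $y=2\lambda t=5\ell/(2P)$ is at most $1/4$, so $\log(1+y)\ge y/(1+y)\ge2\ell/P$. The probability is therefore at most $4e^{-\ell}=\delta$. ∎

## Appendix B. Exponential moment bounds

### B.1 Noise term: proof of Proposition 5

We first recall why $\zeta=\eta_i/C$ satisfies $\mathbb Ee^{t\zeta}\le e^{t^2}$ for all real $t$ (see Vershynin, 2018, Section 2.5). For $|t|\le1$, the inequality $e^x\le x+e^{x^2}$ and Jensen's inequality give $\mathbb Ee^{t\zeta}\le\mathbb Ee^{t^2\zeta^2}\le2^{t^2}$. For $|t|\ge1$, the inequality $t\zeta\le t^2/4+\zeta^2$ gives $\mathbb Ee^{t\zeta}\le2e^{t^2/4}\le e^{t^2}$.

Now condition on $A$ and the inputs, so that $\Pi$ is a fixed projection of rank at most $P$. Let $z$ be an independent standard Gaussian vector in $\mathbb R^n$. By (1) and the independence of the $\eta_i$,

$$\mathbb E_\eta e^U=\mathbb E_z\mathbb E_\eta\,e^{\langle\Pi z,\eta\rangle/(2C)}\le\mathbb E_ze^{\|\Pi z\|^2/4}=2^{\operatorname{rank}(\Pi)/2}\le2^{P/2}.\qquad∎$$

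### B.2 Estimation term: proof of Proposition 6

If $n\le d$, the exponent is never positive. Assume $n>d$, and set $s=\lceil(n-d)/2\rceil$ and $m=n-s$. Then $m\ge d$ and $2m\ge n+d-1$, so

$$\binom nj\Big/\binom mj=\prod_{i=0}^{j-1}\frac{n-i}{m-i}\le2^d\qquad(0\le j\le d).\tag{4}$$

Let $v:\mathcal X\to\mathbb R^d$ list the functions that span $\mathcal H$. For $w\in\mathbb C^d$, abbreviate $F(w^Tv)$ to $F(w)$. Fix $\varepsilon>0$ and define, for $0\le k\le n$,

$$M_k=\varepsilon I+\sum_{i=1}^kv(X_i)v(X_i)^T,\qquad Q_k(w)=w^*M_kw=\varepsilon\|w\|^2+\sum_{i=1}^k|w^Tv(X_i)|^2 .$$

By (2), $p_k(w)=\pi^{-d}\det(M_k)\,e^{-Q_k(w)}$ is a probability density on $\mathbb C^d$. We study the integral

$$J=\int_{\mathbb C^d}e^{sF(w)}p_n(w)\,dw .$$

**The integral dominates the supremum.** Fix $u\in\mathbb R^d$. The map $t\mapsto1-e^{-t}$ is increasing and subadditive on $[0,\infty)$, and $|a+b|^2\le2|a|^2+2|b|^2$. Hence

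$$F(2u)\le2F(u+w)+2F(u-w).$$

The parallelogram law gives $\sqrt{p_n(u+w)\,p_n(u-w)}=e^{-Q_n(u)}p_n(w)$. Substitute $u+w$ and $u-w$ for $w$ in $J$, and average the two expressions. The arithmetic–geometric mean inequality yields

$$J\ge\int e^{\frac s2(F(u+w)+F(u-w))}\,e^{-Q_n(u)}p_n(w)\,dw\ge\exp\Big(\frac s4F(2u)-Q_n(u)\Big).\tag{5}$$

**The integral has mean at most $2^d$.** By the Cauchy–Binet formula, $\det M_k$ is the sum of the squared $d\times d$ minors of the matrix $[\,v(X_1),\dots,v(X_k),\sqrt\varepsilon I\,]$. Grouping the minors by the set $S$ of data columns they use gives

$$\det M_k=\sum_{S\subset\{1,\dots,k\},\ |S|\le d}\Delta_{|S|}\big((X_i)_{i\in S}\big),$$

where the functions $\Delta_j\ge0$ do not depend on $k$. Multiply by $\pi^{-d}e^{-Q_k(w)}$ and take expectations. By independence, each index outside $S$ contributes a factor $\mathbb Ee^{-|w^Tv(X)|^2}=1-F(w)$. Thus, for $k\ge d$,

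$$\mathbb Ep_k(w)=\sum_{j=0}^d\binom kjD_j(w)\,(1-F(w))^{k-j},$$

where $D_j(w)=\pi^{-d}\,\mathbb E\big[\Delta_j(X_1,\dots,X_j)e^{-Q_j(w)}\big]\in[0,\infty]$ does not depend on $k$. Comparing $k=n$ with $k=m$ term by term and using (4),

$$\mathbb Ep_n(w)\le2^d(1-F(w))^s\,\mathbb Ep_m(w)\le2^de^{-sF(w)}\,\mathbb Ep_m(w).$$

Since $p_m$ integrates to one, Tonelli's theorem gives $\mathbb EJ\le2^d$.

**Conclusion.** Apply (5) to $u/2$ and use $s\ge(n-d)/2$. This gives

$$\mathbb E\sup_{u\in\mathbb R^d}\exp\Big(\frac{n-d}8F(u)-\frac n4\|u^Tv\|_n^2-\frac\varepsilon4\|u\|^2\Big)\le\mathbb EJ\le2^d .$$

The supremum is measurable because the exponent is continuous in $u$. Letting $\varepsilon\downarrow0$ proves the proposition by monotone convergence. ∎

**Remark 7** Complex coefficients serve one purpose. Over $\mathbb R^d$ the normalising factor would be $\sqrt{\det M_k}$, whereas over $\mathbb C^d$ it is $\det M_k$, which the Cauchy–Binet formula expands exactly.
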